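# Multistep Quadratic Convergence of a Projection Algorithm for Nonmonotone Equilibrium Problems at Regular Solutions with Skew-Symmetric Jacobian

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the local speed of the two projection algorithms of Dinh and Kim for nonmonotone equilibrium problems. We work at an interior solution in $\mathbb R^n$ where the bifunction is smooth and the Jacobian $A$ of $x\mapsto\nabla_2f(x,x)$ is invertible. The first algorithm, without any modification, converges $N$-step quadratically if $A$ is skew-symmetric, but at best linearly if $A+A^T$ is positive definite. The number $N$ is polynomial in $n$ for each fixed value of a conditioning parameter, and equals $2n$ when this parameter is small. In estimates that are uniform in the starting point, it cannot in general be less than $n$. If the solution also solves the Minty problem, the second algorithm is at best linear. With deeper cuts, it becomes R-superlinear in the skew-symmetric case.

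2010 Mathematics Subject Classification: 90C33; 65K10; 65K15

Keywords: Nonmonotone equilibrium problem; Minty solution; projection algorithm; multistep quadratic convergence; skew-symmetric Jacobian

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $\mathbb H$, let $\Omega\supset C$ be open and convex, and let $f:\Omega\times\Omega\to\mathbb R$ vanish on the diagonal. The equilibrium problem $\mathrm{EP}(C,f)$ and the associated Minty problem have the solution sets
$$S=\{x\in C: f(x,y)\ge0\ \ \forall y\in C\},\qquad S_M=\{x\in C: f(y,x)\le0\ \ \forall y\in C\}.$$

Ye and He [16], for variational inequalities, and Dinh and Kim [5], for equilibrium problems, showed that the condition $S_M\ne\emptyset$ can replace pseudomonotonicity. Their device is to store all the separating half-spaces produced by a Solodov–Svaiter linesearch [13]. For later variants see [2, 4, 6, 15]. In these works the stored half-spaces serve to make the whole sequence converge. We ask what they do to its local speed.

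The fastest rates known to us for methods of this family at a regular solution are linear, and they rest on error bounds [14, 15]. Linear rates were recently obtained for optimistic learning in harmonic games [9]. Under the Minty condition and Lipschitz continuity, an ellipsoid method reaches accuracy $\epsilon$ in time polynomial in the dimension and $\log(1/\epsilon)$ [1].

One expects strong monotonicity to give the best rate. For the first algorithm of [5] the opposite holds. For instance, let $C\subset\mathbb R^2$ be the disc of radius 2 about the origin, let $T$ be the rotation by a right angle, and take
$$f(x,y)=(1-\|x\|^2)^2\,\big\langle Tx+\mu x+\|x\|^2x,\ y-x\big\rangle,\qquad \mu\ge0 .$$
Then $S_M=\{0\}$, while $S$ also contains the unit circle. Started with $0<\|x^0\|<1$, the algorithm converges to $0$. For $\mu>0$ it does so at best linearly. For $\mu=0$ and a small regularization parameter, the error is eventually cubed every four iterations, up to a constant factor.

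In this paper we prove the following at an interior solution $x^*\in\mathbb R^n$ where $f$ is smooth and the Jacobian $A$ of $x\mapsto\nabla_2f(x,x)$ is invertible. Write $e_k=\|x^k-x^*\|$.

- Runs of the first algorithm that converge to $x^*$ eventually satisfy
$$e_{k+N}\le \mathrm{const}\cdot\|A+A^T\|\,e_k+O(e_k^2).$$
If $A+A^T$ is positive definite, they satisfy $e_{k+1}\ge \mathrm{const}\cdot e_k$ (Theorem 3.1).
- The number $N$ is polynomial in $n$ for a fixed conditioning parameter $\kappa$, and $N=2n$ for small $\kappa$. For variational inequalities, $\kappa$ is proportional to the regularization parameter, which the user chooses.
- If all cutting hyperplanes pass through $x^*$, a second bound is linear in $n$ (Theorem 3.2). For unconstrained skew-symmetric linear problems of fixed conditioning, this determines the number of iterations up to a constant factor (Corollary 3.1).
- If $x^*\in S_M$, the second algorithm of [5] is at best linear. A version with deeper cuts is R-superlinear when $A=-A^T$ (Theorems 4.1 and 4.2).

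Two earlier results are closest to ours. Gay [7] proved that Broyden's method solves nonsingular linear systems in $2n$ steps and is locally $2n$-step quadratically convergent. We obtain the same count, for skew-symmetric Jacobians, from a method that builds no approximation of $A$ and converges globally whenever $S_M\neq\emptyset$.

Pang [11] proved multistep superlinear convergence, and finite convergence in conic cases, for a supporting half-space method for set intersection problems that keeps sufficiently many half-spaces. The principle that stored hyperplanes passing almost through the limit force fast convergence comes from that work. To our knowledge, no bound polynomial in the dimension was known for the number of steps this takes. Our bounds come from two extensions of Rankin's theorem [12] that $\mathbb R^n$ contains at most $2n$ nonzero vectors with pairwise nonpositive inner products.

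Section 2 contains these two lemmas and a local description of the cuts. Sections 3 and 4 treat the weakly and the strongly convergent algorithm of [5], respectively. Examples are collected in Section 5.

## 2 Preliminaries

We write $P_D$ for the projection onto a closed convex set $D$, and $d(\cdot,D)$ for the distance to it. The subdifferential of $f(z,\cdot)$ on $\Omega$ at $z$ is $\partial_2f(z,z)$.

Except in Corollary 3.1, we take $\mathbb H=\mathbb R^n$ and assume:

- (A1) $f(x,\cdot)$ is convex for each $x\in C$;
- (A2) $f$ is continuous;
- (A3) $S_M\neq\emptyset$.

If $C$ has empty interior, we replace $\mathbb R^n$ by the affine hull of $C$. This does not change the iterates.

Fix $\eta\in(0,1)$ and $\rho>0$. For $x\in C$ put
$$y=\arg\min\Big\{f(x,v)+\tfrac\rho2\|v-x\|^2:\ v\in C\Big\}.$$
Then $y=x$ exactly when $x\in S$. For $x\notin S$, try $m=1,2,\dots$ until $z=x-\eta^m(x-y)$ and a subgradient $w\in\partial_2f(z,z)$ satisfy
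$$\langle w,x-y\rangle\ge\tfrac\rho2\|x-y\|^2. \tag{2.1}$$
Denote the resulting vectors by $z(x)$ and $w(x)$. The *cut* at $x$ is
$$H(x)=\{v:\langle w(x),v-z(x)\rangle\le0\}.$$

**Lemma 2.1** [5, Lemma 3.1 and its proof] *For $x\in C\setminus S$ the linesearch ends, $x\notin H(x)$, and $S_M\subset H(x)$.*

**Definition 2.1** *A solution $x^*\in S$ is* regular *if*

- *$x^*\in\operatorname{int}C$;*
- *the partial gradient $\nabla_2f$ exists and has a Lipschitz derivative near $(x^*,x^*)$;*
- *the map $F(x)=\nabla_2f(x,x)$ has an invertible Jacobian $A=F'(x^*)$.*

At a regular solution we have $F(x^*)=0$, and $x^*$ is isolated in $S$. We put
$$Q=\nabla^2_{22}f(x^*,x^*)\succeq0,\qquad \mu=\tfrac12\|A+A^T\|,\qquad h(z)=\langle F(z),z-x^*\rangle,$$
and fix a number
$$\kappa\ge\frac{\rho+\|Q\|}{\eta}\,\|A^{-1}\|. \tag{2.2}$$
For a variational inequality $Q=0$, so $\kappa$ can be made small by taking $\rho$ small.

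A constant is called *structural* if it depends only on $n,\kappa,\eta,\rho$ and an upper bound for $\|A\|+\|Q\|$. Other constants, including those in $O(\cdot)$, may also depend on $f$ and $x^*$. Unless stated otherwise, no constant depends on the starting point.

**Lemma 2.2** *Let $x^*=0$ be a regular solution. There are constants $r,c>0$ and a structural constant $\Gamma_0$ such that, for $0<\|x\|\le r$, we have $x\in C\setminus S$, $w(x)=F(z(x))$, and:*

*(a) $c\|x\|\le\|z(x)\|\le\Gamma_0\|x\|$ and $d(x,H(x))\ge c\|x\|$;*

*(b) if $\mu\le\rho/4$, then $z(x)=x-\Lambda Ax+O(\|x\|^2)$, where $\Lambda=\eta(\rho I+Q)^{-1}$.*

**Proof.** Put $g=x-y$. By the definition of $y$ and by convexity,
$$0\ge f(x,y)+\tfrac\rho2\|g\|^2\ge-\langle F(x),g\rangle+\tfrac\rho2\|g\|^2 .$$
Hence $g=O(\|x\|)$, and $y\in\operatorname{int}C$ for small $x$. The optimality condition gives
$$\rho g=\nabla_2f(x,y)=Ax-Qg+O(\|x\|^2),$$
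that is,
$$g=(\rho I+Q)^{-1}Ax+O(\|x\|^2). \tag{2.3}$$
So $\|g\|$ is bounded below by a positive multiple of $\|x\|$, and in particular $x\notin S$. Also $\|z(x)\|\le(2+\|A\|/\rho)\|x\|$ for small $x$.

Uniformly in $t\in[0,1]$,
$$\langle F(x-tg),g\rangle=\langle(\rho I+Q)g-tAg,\,g\rangle+O(\|x\|^3)\ge(\rho-t\mu)\|g\|^2-O(\|x\|^3).$$
Thus, for small $x$, every trial step $t=\eta^m$ with $t\mu\le\rho/4$ passes (2.1). If $\mu\le\rho/4$, then $m=1$ is accepted and (b) follows from (2.3). In all cases the accepted step $t$ is bounded below by a positive constant.

By (2.1), $\frac\rho2\|g\|\le\|w(x)\|=O(\|z(x)\|)$, which gives the lower bound on $\|z(x)\|$. Finally,
$$d(x,H(x))=\frac{t\langle w(x),g\rangle}{\|w(x)\|}\ge\frac{t\rho\|g\|^2}{2\|w(x)\|},$$
and $\|w(x)\|=O(\|x\|)$. □

Put $c_\kappa=\kappa/\sqrt{1+\kappa^2}$, and let $N(n,\kappa)$ be the least positive integer $N$ such that
$$N+1>2n\,(1+c_\kappa)^{\lceil\log_2(N+1)\rceil}. \tag{2.4}$$
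The next lemma extends Rankin's bound to nonsymmetric bilinear forms. Its dyadic splitting resembles the estimate of Gurarii and Gurarii [8] for basic sequences.

**Lemma 2.3** *Let $N=N(n,\kappa)$.*

*(a) We have $2n\le N<2(2n)^\gamma$, where $\gamma=1/\log_2\frac2{1+c_\kappa}$. If $\kappa\le1/(3n\log_2(4n))$, then $N=2n$.*

*(b) There is $\epsilon=\epsilon(n,\kappa)>0$ with the following property. If $J$ is skew-symmetric with $\|J\|\le\kappa$, and $u_0,\dots,u_N\in\mathbb R^n$ are nonzero, then*
$$\langle u_i,u_j+Ju_j\rangle>\epsilon\|u_i\|\|u_j\|\quad\text{for some } i<j .$$

**Proof.** (a) The inequality $N\ge2n$ is clear from (2.4). For $s=\lfloor\gamma\log_2(2n)\rfloor+1$ we have $2^s>2n(1+c_\kappa)^s$, so $N\le2^s-1<2(2n)^\gamma$.

Now let $\kappa\le1/(3n\log_2(4n))$. Since $\lceil\log_2(2n+1)\rceil\le\log_2(4n)$,
$$(1+c_\kappa)^{\lceil\log_2(2n+1)\rceil}\le e^{1/(3n)}<1+\frac1{2n}.$$
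Hence $2n$ satisfies (2.4).

(b) We first claim that, for all $u,v\in\mathbb R^n$,
$$\langle u,v\rangle\le c_\kappa\|u\|\|v\|+\max\{0,\langle u,v+Jv\rangle\}. \tag{2.5}$$
We may assume that $u,v\ne0$ and that their angle $\theta$ satisfies $\cos\theta>c_\kappa$. Then $\kappa\sin\theta<c_\kappa$. Since $\langle u,Ju\rangle=0$,
$$|\langle u,Jv\rangle|\le\kappa\|u\|\|v\|\sin\theta\le c_\kappa\|u\|\|v\|,$$
and (2.5) follows.

Let $s=\lceil\log_2(N+1)\rceil$, and define
$$M_0=1,\qquad M_{t+1}=(1+c_\kappa)M_t+2^t\epsilon .$$
By (2.4), we can choose $\epsilon>0$ so small that $2nM_s<N+1$. Suppose that the $u_i$ are unit vectors with $\langle u_i,u_j+Ju_j\rangle\le\epsilon$ for all $i<j$. We show by induction on $t$ that
$$\Big\|\sum_ia_iu_i\Big\|^2\le M_t\sum_ia_i^2 \tag{2.6}$$
whenever the $a_i$ are nonnegative and supported on at most $2^t$ consecutive indices.

The case $t=0$ is clear. For the step from $t$ to $t+1$, split the indices into an earlier and a later block, each of size at most $2^t$. Let $u$ and $v$ be the corresponding partial sums. By bilinearity and the Cauchy–Schwarz inequality,
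$$\langle u,v+Jv\rangle\le2^{t-1}\epsilon\sum_i a_i^2 .$$
Hence (2.5) gives
$$\|u+v\|^2\le(1+c_\kappa)(\|u\|^2+\|v\|^2)+2^t\epsilon\sum_i a_i^2\le M_{t+1}\sum_i a_i^2 ,$$
which proves (2.6).

For a unit vector $b$, take $a_i=\max\{0,\langle u_i,b\rangle\}$. Then $\sum a_i^2=\langle\sum a_iu_i,b\rangle$, so (2.6) yields $\sum a_i^2\le M_s$. Sum this over the $2n$ vectors $\pm b_1,\dots,\pm b_n$, where $b_1,\dots,b_n$ is an orthonormal basis. We get $N+1\le2nM_s$, a contradiction. □

The second extension allows positive inner products between vectors of comparable length. The weights in its proof are those that compute the magnitude of a finite subset of the real line [10].

**Lemma 2.4** *Let $x_0,\dots,x_m\in\mathbb R^n$ be nonzero vectors whose norms $e_i$ are nonincreasing, and put $e_{m+1}=0$. If $\langle x_i,x_j\rangle\le e_j^2$ for all $i<j$, then*
$$\sum_{i=0}^m\frac{e_i-e_{i+1}}{e_i+e_{i+1}}\le2n .$$

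**Proof.** Denote the summands by $\tau_i$. Put $\tau_{-1}=1$ and $\omega_i=(\tau_{i-1}+\tau_i)/2\ge0$. Since $\tau_m=1$, we have $\sum_{i=0}^m\omega_i=\sum_{i=0}^m\tau_i$.

Direct calculation gives $\omega_0/e_0=1/(e_0+e_1)$ and, for $j\ge1$,
$$\frac{\omega_j}{e_j}=\frac1{e_j+e_{j+1}}-\frac1{e_{j-1}+e_j},\qquad \omega_je_j=\frac{e_{j-1}e_j}{e_{j-1}+e_j}-\frac{e_je_{j+1}}{e_j+e_{j+1}} .$$
Put $R_{ij}=\min\{e_i,e_j\}/\max\{e_i,e_j\}$. By telescoping,
$$\sum_jR_{ij}\omega_j=e_i\sum_{j\le i}\frac{\omega_j}{e_j}+\frac1{e_i}\sum_{j>i}\omega_je_j=\frac{e_i}{e_i+e_{i+1}}+\frac{e_{i+1}}{e_i+e_{i+1}}=1 .$$

The unit vectors $v_i=x_i/e_i$ satisfy $\langle v_i,v_j\rangle\le R_{ij}$. For a unit vector $b$, let $a_i=\max\{0,\langle v_i,b\rangle\}$ and $W=\sum\omega_ia_i^2$. Then
$$W^2=\Big\langle\sum_i\omega_ia_iv_i,\,b\Big\rangle^2\le\sum_{i,j}R_{ij}\omega_i\omega_ja_ia_j\le\sum_{i,j}R_{ij}\omega_i\omega_j\frac{a_i^2+a_j^2}2=W .$$
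So $W\le1$. Summing over $\pm b_1,\dots,\pm b_n$ as before gives $\sum\omega_i\le2n$. □

## 3 Speed of the weakly convergent algorithm for EP(C, f)

The following is Algorithm 2 of [5].

**Algorithm 1**

*Initialization.* Take $x^0\in C$ and $C_0=C$.

*Iteration $k$.*

- *Step 1.* If $x^k\in S$, stop. Otherwise compute $H_k=H(x^k)$.
- *Step 2.* Put $C_{k+1}=C_k\cap H_k$ and $x^{k+1}=P_{C_{k+1}}(x^k)$.

A run that stops is continued as a constant sequence. By [5, Theorem 3.1], under (A1)–(A3) every run converges to some $x^*\in S$. The limit lies in each $C_k$, so $e_k=\|x^k-x^*\|$ is nonincreasing.

The distance to any point of $S_M$ is also nonincreasing. Hence a regular solution in $S_M$ is the limit of every run that comes close enough to it.

**Lemma 3.1** *Let $x^*=0$ be a regular solution and $N=N(n,\kappa)$. There are structural constants $\mu_0,\Gamma_1>0$ such that, if $\mu\le\mu_0$, the following holds for some $r>0$.*

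*Let $x_0,\dots,x_N$ satisfy $0<\|x_i\|\le r$, and let $x_j\in H(x_i)$ whenever $i<j$. Then, for some $i<j$,*
$$\|x_i\|\,\|x_j\|<\Gamma_1h(z(x_i)), \tag{3.1}$$
*and consequently*
$$\|x_j\|\le\Gamma_1\Gamma_0^2\,\mu\|x_i\|+O(\|x_i\|^2). \tag{3.2}$$

**Proof.** We take $\mu_0\le\rho/4$, so that Lemma 2.2(b) applies. Put
$$z_i=z(x_i),\qquad u_i=\Lambda^{1/2}Ax_i,\qquad \tilde J=\Lambda^{-1/2}A^{-1}\Lambda^{-1/2},\qquad J=\tfrac12(\tilde J-\tilde J^T).$$
By (2.2), $\|J\|\le\|\tilde J\|\le\kappa$. The ratios $\|u_i\|/\|x_i\|$ lie between two positive structural constants.

By Lemma 2.2(b), $F(z_i)=Ax_i-A\Lambda Ax_i+O(\|x_i\|^2)$. Therefore
$$\langle F(z_i),x_j\rangle=\langle u_i,\tilde Ju_j\rangle+\langle u_i,u_j\rangle-\langle\Lambda Ax_i,(A+A^T)x_j\rangle+O(\|x_i\|^2\|x_j\|).$$
Since $A^{-1}+A^{-T}=A^{-1}(A+A^T)A^{-T}$, the norm of $\tilde J-J$ is at most a structural multiple of $\mu$. Hence
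$$\big|\langle F(z_i),x_j\rangle-\langle u_i,u_j+Ju_j\rangle\big|\le(\Gamma_2\mu+Lr)\|u_i\|\|u_j\|,$$
where $\Gamma_2$ is structural and $L$ is a constant.

Let $\epsilon$ be as in Lemma 2.3(b). Choose $\mu_0$ with $\Gamma_2\mu_0\le\epsilon/4$, and $r$ with $Lr\le\epsilon/4$. For the pair $i<j$ provided by that lemma,
$$\tfrac\epsilon2\|u_i\|\|u_j\|<\langle F(z_i),x_j\rangle\le\langle F(z_i),z_i\rangle=h(z_i),$$
where the second inequality is the condition $x_j\in H(x_i)$. This proves (3.1).

Finally, $h(z)\le\mu\|z\|^2+O(\|z\|^3)$ and $\|z_i\|\le\Gamma_0\|x_i\|$, which give (3.2). □

We can now prove the main result.

**Theorem 3.1** *Let $x^*$ be a regular solution and $N=N(n,\kappa)$. For each statement below there are $r,L>0$ such that the inequality holds for every run of Algorithm 1 converging to $x^*$ and every $k$ with $e_k\le r$.*

*(a) With a structural constant $\Gamma$,*
$$e_{k+N}\le\Gamma\mu\,e_k+Le_k^2 .$$
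*In particular, the convergence is $N$-step quadratic if $A$ is skew-symmetric.*

*(b) Suppose that $\mu=0$ and $h(z)\le\beta\|z-x^*\|^{p+1}$ near $x^*$, where $\beta\ge0$ and $p\ge1$. Then*
$$e_{k+N}\le L\beta\, e_k^p .$$
*If $\mu=0$, $x^*\in S_M$ and $F$ is of class $C^3$ near $x^*$, this applies with $p=3$.*

*(c) Suppose that $h(z)\ge\beta\|z-x^*\|^{p+1}$ near $x^*$, where $\beta>0$ and $p\ge1$. Then*
$$e_{k+1}\ge e_k^p/L .$$
*If $A+A^T$ is positive definite, this applies with $p=1$.*

**Proof.** Translate so that $x^*=0$.

In (a) and (b) we may assume $e_{k+N}>0$. Then the points $x^k,\dots,x^{k+N}$ are nonzero and have norm at most $r$. Each of them lies in the cuts of all earlier ones.

(a) Take $\Gamma=\max\{1/\mu_0,\ \Gamma_1\Gamma_0^2\}$. If $\mu>\mu_0$, the claim follows from $e_{k+N}\le e_k$. Otherwise (3.2) holds for some $k\le i<j\le k+N$, and we use $e_{k+N}\le e_j$ and $e_i\le e_k$.

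(b) By (3.1) and Lemma 2.2(a), some $k\le i<j\le k+N$ satisfy
$$e_ie_j<\Gamma_1\beta\,\Gamma_0^{p+1}e_i^{p+1}.$$
Divide by $e_i$ and use monotonicity as in (a).

If $x^*\in S_M$, convexity gives $h(z)\ge-f(z,x^*)\ge0$ near $x^*$. If moreover $\mu=0$ and $F\in C^3$, then $h(z)=h_3(z)+O(\|z\|^4)$ with a cubic form $h_3$. This form is nonnegative and odd, so it vanishes. Thus we may take $p=3$.

(c) We may assume $e_k>0$. Then $x^k\in C_k\setminus H_k$. If $x^{k+1}$ were interior to $H_k$, a small move towards $x^k$ would give a closer point of $C_{k+1}$. Hence $x^{k+1}$ lies on the boundary of $H_k$. With $z^k=z(x^k)$, this says $\langle F(z^k),x^{k+1}\rangle=h(z^k)$, so
$$e_{k+1}\ge\frac{h(z^k)}{\|F(z^k)\|}. \tag{3.3}$$
The claim follows from $\|F(z^k)\|=O(\|z^k\|)$ and $\|z^k\|\ge ce_k$. The last assertion follows from $h(z)=\langle Az,z\rangle+O(\|z\|^3)$. □

So a run converging to a regular solution with skew-symmetric Jacobian reaches error $\epsilon$ within $N\log_2\log_2(1/\epsilon)$ iterations, plus a constant depending on the run.

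The exponent $\gamma$ in Lemma 2.3 grows with $\kappa$. When the hyperplanes pass exactly through one interior point, there is a bound linear in $n$, and it requires no smoothness.

**Theorem 3.2** *Suppose that $C$ contains a closed ball centered at $x^*$, and that*
$$\langle w,z-x^*\rangle=0\qquad\text{for all } z\in C,\ w\in\partial_2f(z,z).$$
*Let the iterate $x^{k_0}$ of Algorithm 1 lie in this ball, and put $e_k=\|x^k-x^*\|$. Then*
$$\sum_{k\ge k_0,\ e_k>0}\frac{e_k-e_{k+1}}{e_k+e_{k+1}}\le2n. \tag{3.4}$$
*If, for some $\theta>0$, all cuts from index $k_0$ on satisfy $d(x^k,H_k)\ge\theta e_k$, then the algorithm stops at an index at most $k_0+8n/\theta^2$.*

**Proof.** Let $x^*=0$. Then $C_k=C\cap K_k$, where $K_k=\bigcap_{j<k}H_j$ is a decreasing sequence of closed convex cones.

Projection onto a cone does not increase the norm. So if $x^k$ lies in the ball, then $P_{K_{k+1}}(x^k)$ does too, and this point equals $x^{k+1}$. Thus for $k\ge k_0$ the vector $x^k-x^{k+1}$ belongs to the polar cone of $K_{k+1}$. It follows that
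$$\langle x^k-x^{k+1},x^j\rangle\le0\qquad(k_0\le k<j).$$
Summing over $k=i,\dots,j-1$ gives $\langle x^i,x^j\rangle\le e_j^2$. Apply Lemma 2.4 to each finite initial segment of the nonzero terms of $(x^k)_{k\ge k_0}$. Since no summand in (3.4) exceeds 1, we obtain (3.4).

For the last assertion, each iteration performed satisfies
$$e_k^2-e_{k+1}^2=\|x^k-x^{k+1}\|^2\ge\theta^2e_k^2 .$$
It therefore contributes at least $\theta^2/4$ to the sum in (3.4). □

For linear problems the dependence on the dimension can be determined up to a constant factor.

**Corollary 3.1** *Let $C=\mathbb H$ be any real Hilbert space and $f(x,y)=\langle Ax+q,y-x\rangle$, with $A$ bounded and skew-adjoint. Suppose $S\ne\emptyset$ and $x^0\notin S$. Put*
$$x^*=P_S(x^0),\qquad V=\operatorname{span}\{A^j(x^0-x^*):j\ge0\},\qquad \nu=\dim V.$$
*Algorithm 1 stops if and only if $\nu<\infty$. In that case it stops at $x^*$, at an index $K$ with*
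$$\nu\le K\le\min\big\{N(\nu,\kappa),\ 8\nu(\kappa^2+\chi^2)\big\}.$$
*Here $A_V=A|_V$, $\kappa=\rho\|A_V^{-1}\|/\eta$ and $\chi=\|A_V\|\|A_V^{-1}\|$.*

**Proof.** Translate so that $x^*=0$. Then $S=\ker A$ is orthogonal to $V$. Put $\lambda=\eta/\rho$ and $B=A-\lambda A^2$.

We have $x-y=Ax/\rho$, and skew-adjointness shows that $m=1$ passes (2.1). Hence $z(x)=x-\lambda Ax$ and
$$H(x)=\{v:\langle Bx,v\rangle\le0\}.$$
So $x^k-x^{k+1}$ is a linear combination of $Bx^0,\dots,Bx^k$. By induction, $x^k=\pi_k(B)x^0\in V$, where $\pi_k$ is a polynomial of degree at most $k$ with $\pi_k(0)=1$. In particular, the algorithm can stop only at $0$.

Suppose $x^K=0$. Then a nonzero polynomial in $A$ annihilates $x^0$, so $\nu<\infty$. The operator $A_V$ is skew-symmetric and has the cyclic vector $x^0$. It therefore has $\nu$ distinct eigenvalues $i\sigma$ with $\sigma$ real. The numbers $i\sigma+\lambda\sigma^2$ are then $\nu$ distinct roots of $\pi_K$, whence $K\ge\nu$.

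Conversely, let $\nu<\infty$. Then $A_V$ is invertible, and the run coincides with the run for the problem restricted to $V$. Put $u_k=Ax^k$ and $J=(\lambda A_V)^{-1}$. For $i<j$,
$$\lambda\langle u_i,u_j+Ju_j\rangle=\langle Bx^i,x^j\rangle\le0 .$$
By Lemma 2.3(b), at most $N(\nu,\kappa)$ iterates are nonzero.

Finally, for $0\ne x\in V$,
$$d(x,H(x))=\frac{\lambda\|Ax\|^2}{\sqrt{\|Ax\|^2+\lambda^2\|A^2x\|^2}}\ge\frac{\|x\|}{\sqrt{\kappa^2+\chi^2}}. \tag{3.5}$$
Theorem 3.2, applied in $V$, gives the remaining bound. □

**Remark 3.1** Let $n$ be even, let $A$ be skew-symmetric with $n$ distinct eigenvalues, and take $q=0$ and a cyclic vector $x^0$. Corollary 3.1 gives $e_{n-1}>0$. Scaling $x^0$ scales the whole run, so $e_{n-1}/e_0$ stays constant as $e_0\to0$. Hence, for any $\eta$ and $\rho$, Theorem 3.1(a) becomes false if $N$ is replaced by a number less than $n$.

## 4 Speed of the strongly convergent algorithm for EP(C, f)

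The following is Algorithm 4 of [5].

**Algorithm 2**

*Initialization.* Take $x^0\in C$ and $B_0=C$.

*Iteration $k$.*

- *Step 1.* If $x^k\in S$, stop. Otherwise compute $u^k=P_{C\cap H(x^k)}(x^k)$.
- *Step 2.* Put $D_k=\{v:\|v-u^k\|\le\|v-x^k\|\}$, $B_{k+1}=B_k\cap D_k$ and $x^{k+1}=P_{B_{k+1}}(x^0)$.

The boundary of $D_k$ lies only halfway from $x^k$ to $u^k$. This destroys the effect found in Section 3.

**Theorem 4.1** *Let $x^*\in S_M$ be a regular solution. There are $r,c>0$ such that every run of Algorithm 2 satisfies*
$$\|x^{k+1}-x^*\|\ge c\|x^k-x^*\|\quad\text{whenever }\|x^k-x^*\|\le r.$$
*No run with $x^0\ne x^*$ reaches $x^*$.*

**Proof.** Let $x^k\notin S$. Then $x^k=P_{B_k}(x^0)\notin D_k$. If $x^{k+1}$ were interior to $D_k$, it would be a local, hence global, minimizer of $\|\cdot-x^0\|$ on $B_k$, and so would equal $x^k$. Thus $x^{k+1}$ lies on the boundary of $D_k$.

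Since $x^*\in C\cap H(x^k)$, we have $\langle x^*-u^k,u^k-x^k\rangle\ge0$. So the distance from $x^*$ to the boundary of $D_k$ is at least $\frac12\|u^k-x^k\|$. Consequently
$$\|x^{k+1}-x^*\|\ge\tfrac12\,d(x^k,H(x^k))>0 .$$
Lemma 2.2(a) completes the proof. □

The remedy is to store the cuts themselves (compare [2]).

**Algorithm 3**

Proceed as in Algorithm 1, but in Step 2 put $x^{k+1}=P_{C_{k+1}}(x^0)$.

The sets $C_k$ decrease and contain $S_M$, so $x^k$ converges to the projection of $x^0$ onto their intersection. In particular $d(x^k,H_k)\le\|x^{k+1}-x^k\|\to0$. The argument of [5] from (4.11) onwards then shows that the limit is a solution.

**Theorem 4.2** *Suppose that a run of Algorithm 3 converges to a regular solution $x^*$ at which $A$ is skew-symmetric, and let $N=N(n,\kappa)$. Then there are $L'>0$ and $\xi\in(0,1)$, depending on the run, such that*
$$\|x^k-x^*\|\le L'\,\xi^{\,2^{k/N}}\quad\text{for all }k.$$

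**Proof.** We may assume that the run is infinite. Put $e_k=\|x^k-x^*\|$.

Since $x^j\in H_i$ for $i<j$, Lemma 3.1 applies to any $N+1$ iterates near $x^*$, consecutive or not. By (3.2) with $\mu=0$, there are $r,L>0$ such that, for each $t\le r$, at most $N$ indices $k$ satisfy $Lt^2<e_k\le t$.

Choose $t_0\le r$ with $0<Lt_0\le\frac12$, and put $t_{j+1}=Lt_j^2$. Then $Lt_j\le2^{-2^j}$. Take $k_0$ such that $e_k\le t_0$ for all $k\ge k_0$. For each $j$, some index $i\in\{k_0,\dots,k_0+jN\}$ must satisfy $e_i\le t_j$.

Put $R=\|x^*-x^0\|$. We have $x^*\in C_k$ and $x^k=P_{C_k}(x^0)$, and $\|x^k-x^0\|$ is nondecreasing. So for every $k\ge i$,
$$e_k^2\le R^2-\|x^k-x^0\|^2\le R^2-\|x^i-x^0\|^2\le2Re_i\le\frac{2R}L\,2^{-2^j}.$$
Taking $j=\lfloor(k-k_0)/N\rfloor$ proves the claim for $k\ge k_0$. Enlarging $L'$ covers the earlier indices. □

## 5 Examples

**Example 5.1 (An exact count).** Identify $\mathbb R^2$ with $\mathbb C$. In Corollary 3.1 take $Ax=-ix$, $q=0$ and $x^0=1$. Then $\kappa=\rho/\eta$. Define $\alpha\in(0,\pi/2)$ by $\cot\alpha=\kappa$.

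The half-plane $H(x)$ consists of $0$ and the points with argument in $[\arg x+\alpha,\ \arg x+\alpha+\pi]$. By induction, as long as $k\ge1$ and $k\alpha\le\alpha+\pi$, the set $C_k$ is the sector with arguments in $[k\alpha,\alpha+\pi]$, and
$$x^k=(\cos\alpha)^ke^{ik\alpha}.$$
At the next index $C_k=\{0\}$. Hence
$$K=\lfloor\pi/\alpha\rfloor+2 .$$
For $\kappa<1/\sqrt3$ this equals $4=2n$, so the count $2n$ is attained in the plane. Since $K\sim\pi\kappa$ as $\kappa\to\infty$, the number $N$ must depend on $\kappa$. If only the newest cut is kept, the error is $(\cos\alpha)^k$ for all $k$.

**Example 5.2 (Finite games).** Consider the mixed extension of a finite game with any number of players and payoffs $U_i$. Let $C$ be the product of the strategy simplices, let $n=\dim C$, and put
$$f(x,y)=\sum_i\big[U_i(x)-U_i(y_i,x_{-i})\big].$$
This bifunction is affine in $y$, so $Q=0$. Suppose that some $x^*\in S_M$ is completely mixed. Skew-symmetry of the Jacobian is then automatic.

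Indeed, $h(z)=-f(z,x^*)$ is nonnegative on $C$ and affine in each $z_i$. So $0=h(x^*)$ is an average, with positive weights, of the values of $h$ at the pure profiles. These values all vanish, and therefore $h\equiv0$. Hence $A=-A^T$, and Theorem 3.2 applies.

If $A$ is invertible, Theorem 3.1(b) applies with $\beta=0$. There is then a neighbourhood of $x^*$ such that Algorithm 1 stops exactly at $x^*$ within $N(n,\kappa)$ iterations of entering it. For small $\rho$, this number is $2n$.

Harmonic games in the sense of [3] in which all players have equally many actions have a completely mixed Minty solution, namely the uniform profile.

**Example 5.3 (Interiority is needed).** Let $C=\mathbb R^2_+$ and $f(x,y)=\langle F(x),y-x\rangle$, where $F(x)=Tx+(1,1)$ and $T$ is the rotation by a right angle. The unique solution is $0$, and the Jacobian is invertible and skew-symmetric.

Near $0$ we have $y=0$, so $z=z(x)$ satisfies $\|z\|\ge(1-\eta)\|x\|$. Also $h(z)=z_1+z_2\ge\|z\|$ and $\|F(z)\|\le2$. The derivation of (3.3) remains valid here. It gives $e_{k+1}\ge\frac12(1-\eta)e_k$ for large $k$.

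**Conclusion.** At a regular interior solution in $\mathbb R^n$, the first algorithm of Dinh and Kim is multistep quadratically convergent when the symmetric part of the Jacobian vanishes. It is at best linear when that part is positive definite. For small $\kappa$, the least number of steps valid for all such problems and starting points lies between $n$ and $2n$. The second algorithm is at best linear at regular Minty solutions, but with full cuts it is R-superlinear in the skew-symmetric case.

Two questions remain open. We have not determined the rate when $A+A^T$ is nonzero but not positive definite. Nor do we know whether $N$ in Theorem 3.1 can be taken polynomial jointly in the dimension and the conditioning, as it can in Corollary 3.1.
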